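# Counting Local Minima in Gaussian Mixture Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Song, Xi and Zhang showed that every local minimum of the population negative log-likelihood of a well-separated Gaussian mixture is described, up to a small error, by an association graph made of one-fits-many and many-fit-one stars. We ask how many local minima can share one graph. With $k$ true and $k$ fitted components there are only $2^{O(k\log k)}$ graphs. We construct equally weighted spherical mixtures with $2^{\Omega(k^2)}$ local minima, counted up to relabeling, that all have the same graph. The construction works at every separation above $C\sqrt{\log k}$. At the lower end of this range the minima have inverse-polynomial depth and are present with polynomially many samples. At that depth, for mixtures of polynomial diameter, we prove an upper bound of $2^{O(k^2\log k)}$.

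## 1 Introduction

Gaussian mixture models (GMMs) are usually fitted by running a local method, such as the EM algorithm, on the negative log-likelihood. What such a method can return is governed by the local minima of this function. For two equally weighted components, every local minimum is global in the population limit [6, 18]. For three or more this fails, even when the components are far apart [10].

Chen, Song, Xi and Zhang [5] found that the spurious minima of a well-separated mixture are highly structured. Apart from possibly unused centers, each one splits into groups of two kinds. Either one fitted center lies near the average of several true means (*one-fits-many*), or several fitted centers lie near one true mean (*many-fit-one*). These groups form the *association graph* of the minimum.

The same authors show that either kind of group, considered alone, has exactly one stationary point. This suggests that local minima are essentially clusterings, and leads to our question:

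> *Does the association graph determine the local minimum? If not, how many local minima can share one graph?*

### 1.1 Our Contributions

One graph can carry far more local minima than there are graphs.

Consider $k_*$ true and $k$ fitted components in dimension $d$, where $C\log k\le d\le\min\{k,k_*\}/C$. Theorem 1 gives a well-separated mixture with at least $2^{kd/2}$ local minima that have the same graph and are distinct up to relabeling. For $k=k_*$ and $d$ proportional to $k$, this is $2^{\Omega(k^2)}$. In comparison, there are at most $(2k)^{2k}$ association graphs and at most $k^k$ clusterings of the true means.

The minima differ inside a single many-fit-one group. After magnification, most centers of this group lie near vertices of a cube:
$$\beta_i\approx\bar\beta+\rho\,(0,\pm1,\dots,\pm1).$$
The signs can be chosen almost freely. The cube is created by the weak forces that the other components exert on the group.

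These minima are separated by quantified barriers, so they survive sampling (Corollary 2). Theorem 2 bounds the number of minima with a given barrier in every GMM. It shows that the exponent $k^2$ is optimal up to a logarithm (Corollary 1).

### 1.2 Related Work

One line of work concerns the existence and form of spurious minima. Jin et al. [10] constructed them by misallocating centers among distant groups. Qian, Zhang and Chen [15] described those of $k$-means, and [5] those of the likelihood. A construction whose minima are distinguished by their graphs yields at most $2^{O(k\log k)}$ of them, and we know of no larger earlier lower bound. Améndola, Drton and Sturmfels [1] obtained arbitrarily many critical points for specially chosen finite samples. Their count grows with the sample size and does not concern the population likelihood.

A second line changes the model or the algorithm. Balanov and Bendory [2] show that freeing the weights removes all spurious minima on the line. They also display a numerical fixed-weight minimum whose two redundant centers differ. Zhou et al. [19] prove global convergence of over-parameterized gradient EM with learned weights, and Mena [13] excludes many-fit-one configurations for an entropic transport loss. We keep the model of [5, 10].

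Several ingredients of our proof are borrowed.

- The function $D$ below is Lindsay's gradient function [12]. Its Hessian governs the splitting of coincident components [8].
- Katsevich and Bandeira [11] expand the likelihood in moments at low signal-to-noise ratio. Optima consisting of repeated points and single points already occur in their analysis.
- Our reduction to a quartic follows equivariant bifurcation theory [9]. Symmetric quartics with many minima appear in [17].
- The rotation in Appendix C is related to the argument of Banica, Collins and Schlenker [3] that local maximizers of the $\ell_1$ norm on the orthogonal group have no zero entries; see also [4]. We combine it with a penalization in the spirit of Ekeland [7].

### 1.3 Organization

Section 2 fixes the model and the way we count. Section 3 gives two lemmas about the likelihood. Section 4 states the results, and Section 5 lists open questions. Sections 6–8 contain the proofs, with three propositions deferred to the appendices.

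## 2 Problem Setup

### 2.1 Notation

We write $\phi_\mu$ for the density of $\mathcal N(\mu,I)$, and $\phi=\phi_0$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices and tensors. The norms $\|\cdot\|_p$ and the product $\circ$ are entrywise, and $\mathbf 1$ is the all-ones vector.

The Hermite polynomials satisfy $\partial_\mu^\alpha\phi_\mu(x)=H_\alpha(x-\mu)\phi_\mu(x)$. The letters $c,C$ denote positive universal constants that may change between occurrences.

### 2.2 Gaussian Mixtures and the Likelihood

We rescale so that the common known variance is one. For true means $\Theta^*=(\theta_1,\dots,\theta_{k_*})$ and fitted centers $B=(\beta_1,\dots,\beta_k)$ in $\mathbb R^d$, set
$$F^*=\sum_s\phi_{\theta_s},\qquad F=\sum_i\phi_{\beta_i},\qquad \psi_i=\phi_{\beta_i}/F .$$
The true and fitted densities are $F^*/k_*$ and $F/k$. The $\psi_i$ are the association coefficients. The population negative log-likelihood is
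$$L(B)=\frac1{k_*}\mathcal L(B\mid\Theta^*)+\log k,\qquad \mathcal L(B\mid\Theta^*)=-\int F^*\log F .$$
We write $\mathbb E_s$ for expectation under $\phi_{\theta_s}$. The least and greatest distances between true means are $\Delta_{\min}$ and $\Delta_{\max}$.

### 2.3 Counting Local Minima

**Definition 1.** A *trap of depth $\eta>0$* for $L$ is a nonempty bounded open set $\Omega$ such that $L\ge\min_{\overline\Omega}L+\eta$ on $\partial\Omega$. Two traps are *inequivalent* if no relabeling of the centers maps a point of one into the other.

Every trap contains a local minimizer. A path between such minimizers in inequivalent traps must climb by at least $\eta$. Counting traps therefore avoids overcounting due to relabelings or flat directions.

## 3 Preliminary Analysis

### 3.1 Interaction between Distant Groups

Completing the square gives, for $\alpha>0$,
$$\phi_\theta\Big(\frac{\phi_{\beta'}}{\phi_\beta}\Big)^{\alpha}=\exp\Big(\frac{\alpha^2}2\|\beta-\beta'\|^2-\frac\alpha2\big(\|\theta-\beta'\|^2-\|\theta-\beta\|^2\big)\Big)\,\phi_{\theta+\alpha(\beta'-\beta)}.\tag{1}$$
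Say that $\theta$ *prefers $\beta$ to $\beta'$ with margin $w>0$* if $\|\theta-\beta'\|-\|\theta-\beta\|\ge2w$. Taking $\alpha=w/\|\beta-\beta'\|\le1$ then gives
$$\phi_\theta\min\{1,\phi_{\beta'}/\phi_\beta\}\le e^{-w^2/2}\phi_{\theta'}\quad\text{for some }\theta'\text{ with }\|\theta'-\theta\|=w.\tag{2}$$

Split the true means and the centers into two groups, so that $F^*=F_1^*+F_2^*$ and $F=F_1+F_2$. Define the interaction $\mathcal E$ by
$$\mathcal L(B\mid\Theta^*)=\mathcal L(B_1\mid\Theta_1^*)+\mathcal L(B_2\mid\Theta^*_2)+\mathcal E(B).$$

**Lemma 1 (Decoupling).** *Let all means and centers have norm at most $R$, where $R\ge2$, and put $\Pi=(kk_*dR)^C$. The derivatives of $\mathcal L$ of orders $1$ to $8$ have norm at most $\Pi$.*

*Suppose also that each true mean prefers some center of its own group to all centers of the other group, with margin $w$. Then $\mathcal E$, its derivatives up to order $8$, and the integral*
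$$\int(1+\|x\|)^{10}\big[F_1^*\min\{1,F_2/F_1\}+F_2^*\min\{1,F_1/F_2\}\big]\tag{3}$$
*are bounded by $\Pi e^{-w^2/2}$.*

### 3.2 Splitting Coincident Centers

For a fixed $B$, let $D(u)=\int\phi_uF^*/F$. Then
$$\partial^\alpha D(\beta_1)=\int H_\alpha(x-\beta_1)\,\psi_1F^*.\tag{4}$$

**Lemma 2 (Expansion at a collision).** *Suppose $\beta_1=\dots=\beta_m=h$. Move these centers to $h+u_i$, where $U=(u_1,\dots,u_m)$ satisfies $U\mathbf 1=0$. The Taylor polynomial of degree four of the resulting change in $\mathcal L$ is*
$$-\sum_{\ell=2}^4\frac1{\ell!}\sum_{i=1}^m\nabla^\ell D(h)[u_i^{\otimes\ell}]+Q(UU^\top),$$
*where*
$$Q(M)=\frac18\int F^*\psi_1^2\,\big\langle M,(x-h)(x-h)^\top-I\big\rangle^2 .$$

## 4 Main Results: Many Local Minima with One Association Graph

### 4.1 Main Theorem Statement

**Theorem 1 (Main theorem).** *There is a universal constant $C$ with the following property. Suppose that*
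$$C\log k\le d\le\frac{\min\{k,k_*\}}{C},\qquad \Delta\ge C\sqrt{\log(kk_*)}.$$
*Then there are true means $\Theta^*\in\mathbb R^{d\times k_*}$ with $\Delta_{\min}=\Delta$ and $\Delta_{\max}\le Ck_*\Delta$ for which the following hold.*

1. *(Number.) The function $L$ has at least $2^{kd/2}$ pairwise inequivalent traps of depth $e^{-C\Delta^2}$.*
2. *(One graph.) The centers and true means can be partitioned into one-fits-many and many-fit-one groups, in the same way for all points of all these traps. Each center is within $e^{-\Delta^2/100}$ of the average of the true means in its group. If $\theta_s$ and $\beta_i$ belong to different groups, then $\mathbb E_s[\psi_i]\le e^{-\Delta^2/100}$.*

**Theorem 2 (Upper bound).** *For every $\Theta^*$, $k$ and $\eta>0$, the number of pairwise disjoint traps of depth $\eta$ for $L$ is at most*
$$\Big(1+C\big(\Delta_{\max}+\sqrt{d+\log k}\,\big)\sqrt{k/\eta}\Big)^{kd}.$$

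### 4.2 Implications and Discussions of Theorem 1

Taking $k_*=k$, $d=\lfloor k/C\rfloor$ and $\Delta=C\sqrt{2\log k}$ in Theorem 1, and comparing with Theorem 2, gives the following.

**Corollary 1 (Exactly specified models).** *There is a constant $A$ such that the following holds for all large $k$. Let $N_k$ be the largest number of inequivalent traps of depth $k^{-A}$, over all mixtures with $k_*=k$, $d\le k$ and $\Delta_{\max}\le k^2$. Then*
$$2^{ck^2}\le N_k\le2^{Ck^2\log k}.$$

The minima in this lower bound are all spurious, because the global minimizers are the relabelings of $\Theta^*$.

**Corollary 2 (Finite samples).** *In the setting of Theorem 1, draw $n\ge e^{C'\Delta^2}$ samples, where $C'$ is universal. With probability at least $1-e^{-k}$, all the traps are also traps for the empirical negative log-likelihood, with half the stated depth. For $k_*=k$ and $\Delta\asymp\sqrt{\log k}$, polynomially many samples suffice.*

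**Separation.** Increasing the separation does not restore uniqueness. When $\Delta$ exceeds a polynomial in $kk_*$, our mixtures satisfy the hypotheses of [5, Theorem 2]. At the other end, $\sqrt{\log k}$ is the order of separation at which mixtures become learnable from polynomially many samples [16].

**The EM algorithm.** An EM step minimizes a convex quadratic that lies above $L$ and agrees with it at the current point. Along the whole step, $L$ therefore stays at or below its current value. Started inside a trap below the boundary values, EM never leaves it.

**Scale.** The minima in Theorem 1 lie within $O(e^{-\Delta^2})$ of one another, so they are consistent with the approximate description in [5]. The true means are tuned, and we make no claim about typical mixtures.

#### 4.2.1 Proof Ideas for Theorem 1

A group of coincident centers fitting one Gaussian is flat to second order in its splitting directions. Its shape is therefore decided by small outside forces, which enter through $D$ in Lemma 2.

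Along each coordinate we place two pairs of distant components. One pair contributes positively to the even derivatives of $D$, and the other negatively. We tune their distances so that the second derivative almost cancels while the fourth remains negative. Each coordinate of each center then sees a double well.

The term $Q$ is much stronger than these wells, and forces $UU^\top$ to be nearly a multiple of the identity. We must therefore count minima of the double-well energy under an orthogonality constraint. We add a penalty that favors a prescribed sign pattern and is constant inside each well. A rotation shows that a minimizer of the penalized energy has no entry between the wells. It is thus a local minimizer of the original energy.

## 5 Discussion

The association graph locates a local minimum approximately, but it can miss almost all of the multiplicity. Three questions remain.

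1. Can the logarithm in Corollary 1 be removed?
2. Is there an upper bound in terms of $k$ and $k_*$ alone, with no condition on depth?
3. For fixed generic true means and sufficiently small variance, how many minima can share a graph?

## 6 Deferred Proofs from Section 3

**Proof of Lemma 1.** For $1\le\ell\le8$, the $\ell$-th derivatives of $\log F(x)$ in $B$ are polynomials in the $\psi_i$ and the $x-\beta_i$, of degree at most $\ell$ in the latter. This justifies differentiation under the integral and proves the first claim.

The bound on (3) follows from (2) and
$$\min\{1,F_2/F_1\}\le\sum_{\beta'\in B_2}\min\{1,\phi_{\beta'}/\phi_\beta\}\qquad(\beta\in B_1),$$
together with the same inequality with the groups exchanged.

Finally, put $v=\log(F_2/F_1)$. Then
$$\mathcal E=-\int F_1^*\log(1+e^{v})-\int F_2^*\log(1+e^{-v}).$$
The function $\log(1+e^v)$ and its first eight derivatives are bounded by $C(1+|v|)\min\{1,e^v\}$. Also $|v|\le\log k+2R\|x\|+R^2$. The chain rule reduces the claim to (3). ∎

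**Proof of Lemma 2.** The new value of $F$ is $F(1+\delta)$, where
$$\delta=\sum_{i\le m}\frac{\phi_{h+u_i}-\phi_h}{F}=\frac{\psi_1}{2}\big\langle UU^\top,(x-h)(x-h)^\top-I\big\rangle+O(\|U\|^3)$$
for each fixed $x$. Up to degree four, $-\log(1+\delta)$ agrees with $-\delta+\delta^2/2$. Integrate the Taylor coefficients against $F^*$. ∎

## 7 Proof of Theorem 1 (the Main Theorem)

Set
$$r=d-1,\quad m=k-4r-3,\quad \varepsilon=e^{-\Delta^2/32},\quad P=e^{C_0\Delta^2},\quad\Lambda=K\Delta,\quad\gamma=e^{-\Lambda^2/9}.$$
We first choose a large constant $C_0$, then a large constant $K$, and last the constant in the theorem. Constants inside the proof do not depend on $K$.

With this order, every factor $e^{O(\Lambda\Delta)}$, including every fixed power of $P$, is absorbed by $e^{c\Lambda^2}$. Every fixed power of $kk_*\Lambda$ that occurs is at most $\varepsilon^{-1/100}$. The ratio $r/m$ is as small as we need.

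### 7.1 Three Preparatory Propositions

We start from a one-dimensional minimum in which $m$ centers coincide exactly. We call these centers the *herd*.

**Proposition 1 (A stable herd).** *On the line, take true means $0,\Delta,2\Delta$ and $m+2$ centers. Then $\mathcal L$ has a stationary point $(h,\dots,h,h',z)$ with $\nabla^2\mathcal L\succeq\varepsilon^2I$ and*
$$|h|,\ |h'|,\ |z-3\Delta/2|\le\varepsilon^{1/3},\qquad h'-h\ge\varepsilon .$$

Write points of $\mathbb R^d$ as $x=(x_0,x')$, with axial part $x_0\in\mathbb R$ and transverse part $x'\in\mathbb R^r$. Place the means and centers of Proposition 1 on the axis $x'=0$, and call them the *core*.

For a parameter $t\in[0.999,1.001]$, add $4r$ true means, the *satellites*:
$$t\Lambda\big(-\tfrac45,\pm\tfrac35e_j\big),\qquad \Lambda\big(\tfrac35,\pm\tfrac45e_j\big),\qquad j=1,\dots,r.$$
Put one fitted center at each satellite.

Let $U\in\mathbb R^{r\times m}$ hold the transverse coordinates of the herd minus their average, so that $U\mathbf 1=0$. Let $y$ be the orthogonal complement of $U$ in parameter space. Write $\Phi(U,y)$ for $\mathcal L$ in this model, and $(0,y_0)$ for the configuration just described.

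**Proposition 2 (Double wells).** *Let $\tau=e^{-\Lambda^2}$. There are $t$, a point $y_*$ with $\|y_*-y_0\|\le\gamma$, a number $a\in[e^{-\Lambda^2/7},\gamma]$, and a quadratic form $Q$ on symmetric $r\times r$ matrices with the following properties.*

*The form $Q$ is invariant under conjugation by signed permutations, and $P^{-1}\|M\|^2\le Q(M)\le P\|M\|^2$. For $\|U\|\le e^{-\Lambda^2/4}$ and $\|y-y_*\|\le P^{-3}$,*
$$\Phi(U,y_*)=\Phi(0,y_*)-\frac\tau2\|U\|^2+Q(UU^\top)+a\|U\|_4^4+O\big(e^{-c\Lambda^2}a\|U\|^4\big),\tag{5}$$
$$\Phi(U,y)\ge\Phi(U,y_*)+\frac{\|y-y_*\|^2}{8P}-e^{-c\Lambda^2}a\|U\|^4.\tag{6}$$

The last proposition concerns only the limiting problem. Define
$$\mathcal M=\{X\in\mathbb R^{r\times m}:X\mathbf 1=0,\ XX^\top=mI\},\qquad W(X)=\sum_{j,i}(X_{ji}^2-1)^2 .$$

**Proposition 3 (Many sign patterns).** *Suppose $r/m$ is below a universal constant. For at least $2^{0.9mr}$ matrices $S\in\{\pm1\}^{r\times m}$ there is $X_S\in\mathcal M$ such that:*

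1. *$W(X_S)\le mr/2$ and $\min_{j,i}S_{ji}(X_S)_{ji}>1/4$;*
2. *every $Y\in\mathcal M$ with $\min_{j,i}S_{ji}Y_{ji}\in[1/5,1/4]$ satisfies $W(Y)\ge W(X_S)+m^{-C}$.*

### 7.2 Completing the Proof

**Step 1. Rescaling.** By invariance, the bilinear form of $Q$ satisfies $Q(M,I)=q\operatorname{tr}M$ with $q\in[P^{-1},P]$. Put
$$\rho^2=\frac{\tau}{4(mq+a)},\qquad\text{so that}\quad\rho=e^{-\Lambda^2/2+O(\Delta^2)}.$$
Completing the squares in (5) gives, for $X\mathbf 1=0$ and $\|X\|\le m$,
$$\Phi(\rho X,y_*)=\text{const}+a\rho^4\Big[W(X)+a^{-1}Q(XX^\top-mI)+O(e^{-c\Lambda^2})\Big].\tag{7}$$
The last term of (6) is of the same order as the error here.

**Step 2. The traps.** Let $\nu=e^{-\Lambda^2/30}$. For each $S$ in Proposition 3, define
$$\Omega_S=\Big\{(\rho X,y):\ \min_{j,i}S_{ji}X_{ji}>\tfrac29,\ \ \|XX^\top-mI\|<\nu,\ \ \|y-y_*\|<P^{-3}\Big\}.$$
This set contains $(\rho X_S,y_*)$. We compare each boundary point with that point, using (6), (7) and $W,Q\ge0$.

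- If $\|y-y_*\|=P^{-3}$, then (6) adds $P^{-7}/8$, which exceeds $2a\rho^4m^2$.
- If $\|XX^\top-mI\|=\nu$, then $a^{-1}Q(XX^\top-mI)\ge\nu^2/(P\gamma)\ge2m^2$.
- If $\min S_{ji}X_{ji}=2/9$, consider $Y=(XX^\top/m)^{-1/2}X\in\mathcal M$. Comparing singular values gives $\|X-Y\|\le\nu$. Proposition 3 applies to $Y$, so $W(X)\ge W(X_S)+m^{-C}/2$.

Thus $\Omega_S$ is a trap for $\Phi$ of depth $a\rho^4m^{-C}/4\ge e^{-3\Lambda^2}$.

**Step 3. The remaining components.** One center and $p=k_*-4r-3\ge1$ true means remain. Place these means on the axis at $10k_*\Lambda+s\Delta$ for $s=1,\dots,p$, and let $\bar\theta$ be their average.

When the last center satisfies $\|\beta_k-\bar\theta\|\le1$, Lemma 1 applies with margin $4\Lambda$. The full objective is
$$\Phi(U,y)+\frac p2\|\beta_k-\bar\theta\|^2+\text{const}+O(e^{-4\Lambda^2}).$$
Hence $\Omega_S\times\{\|\beta_k-\bar\theta\|<e^{-\Delta^2}\}$ is a trap for $L$ of depth $e^{-3\Lambda^2}/(2k_*)$. The claims about $\Delta_{\min}$ and $\Delta_{\max}$ hold by construction.

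**Step 4. The graph and the count.** The groups are as follows: $m+1$ centers fit the origin, one center fits the means at $\Delta$ and $2\Delta$, each satellite has its own center, and $\beta_k$ fits the last $p$ means.

The distance bounds in Claim 2 follow from Proposition 1 and the radii of the traps. The bounds on $\mathbb E_s[\psi_i]$ follow from (2) with margin $\Delta/5$.

In every trap, the center near $h'$ lies at least $\varepsilon/2$ further along the axis than each member of the herd. A relabeling that maps a point of one trap into another must therefore map the herd to itself. The two sign matrices then differ by a permutation of columns. The number of inequivalent traps is at least $2^{0.9mr}/m!\ge2^{kd/2}$, since $\log_2m\le r/10$, $m\ge0.9k$ and $r\ge0.9d$. ∎

## 8 Proofs of Theorem 2 and Corollary 2

**Proof of Theorem 2.** Translate so that $\|\theta_s\|\le R=\Delta_{\max}$ for all $s$. We first show that every stationary point satisfies
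$$\|\beta_i\|\le C\big(R+\sqrt{d+\log k}\,\big)\quad\text{for all }i.\tag{8}$$

Each $\beta_i$ is the mean of the probability measure proportional to $\psi_iF^*$. By Jensen's inequality, a weighted average of the $\|\beta_i\|^2$ is at most $R^2+d$. Fix $j$ with $\|\beta_j\|^2\le R^2+d$.

Let $D_s(u)=k\int\phi_u\phi_{\theta_s}/F$. The function $\phi_{\theta_s}/F$ is log-concave, being the reciprocal of a sum of exponentials of affine functions. Convolution preserves log-concavity [14], so $D_s$ is log-concave. Jensen's inequality and the nonnegativity of relative entropy give $D_s(0)\ge e^{-R^2/2}$.

Stationarity says that $\sum_s\nabla D_s(\beta_i)=0$. So some $s$ has $\langle\nabla D_s(\beta_i),\beta_i\rangle\ge0$, and hence $D_s(\beta_i)\ge D_s(0)$. By (1) with $\alpha=1/2$,
$$e^{-R^2/2}\le k\,\mathbb E_s[\psi_i]\le k\exp\Big(\tfrac18\|\beta_i-\beta_j\|^2-\tfrac14\|\beta_i-\theta_s\|^2+\tfrac14\|\beta_j-\theta_s\|^2\Big).$$
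This proves (8).

The Hessian of $-\log F(x)$ in $B$ is $\operatorname{diag}(\psi_i)\otimes I$ minus a covariance matrix, so $\nabla^2L\preceq I$. A trap of depth $\eta$ therefore contains the open ball of radius $\sqrt{2\eta}$ around its minimizer. By (8), these disjoint balls have centers in a ball of radius $C\sqrt k\,(R+\sqrt{d+\log k})$ in $\mathbb R^{kd}$. Compare volumes. ∎

**Proof of Corollary 2.** Up to a term independent of $B$, the loss of a sample is
$$\ell_B(x)=-\log\frac1k\sum_ie^{\langle\beta_i,x\rangle-\|\beta_i\|^2/2}.$$
On a ball containing the traps, $|\ell_B|$ and $\|\nabla_B\ell_B\|$ are at most $e^{\Delta^2}(1+\|x\|)$. This envelope has sub-Gaussian norm at most $e^{2\Delta^2}$.

Let $\eta$ be the depth in Theorem 1. The ball has a net of mesh $\eta e^{-3\Delta^2}$ whose cardinality has logarithm $O(kd\Delta^2)$. Apply the sub-Gaussian tail bound at the net points and to the sample mean of the envelope. With the stated probability, the empirical and population means of $\ell_B$ differ by at most $\eta/4$ throughout the ball. ∎

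## A Deferred Proof of Proposition 1

Let $n=m+1$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide fixed powers of $m\Delta$. Write the first $n$ centers as $\mu\mathbf 1+u$ with $u\perp\mathbf 1$. In this appendix only, let $y=(\mu,z)$ and write $\Phi(u,y)$ for $\mathcal L$.

**Step 1. Eliminating $y$.** Suppose the centers are within $1/\Delta$ of $0$ and $3\Delta/2$ respectively. Lemma 1 with margin $\Delta/4-1/\Delta$ gives
$$\Phi(u,y)=\mathcal L_0(\mu\mathbf 1+u)+(z-3\Delta/2)^2+\text{const}+\mathcal E,\qquad\|\mathcal E\|_{C^8}=\tilde O(\varepsilon).$$
Here $\mathcal L_0=\mathcal L(\cdot\mid0)$ is even, and $\mathcal L_0(\mu\mathbf 1)=\mu^2/2+\text{const}$.

Hence $\nabla_y^2\Phi\succeq I/2$ on a ball of radius $\tilde\Omega(1)$. On a smaller such ball, the implicit function theorem gives a minimizer $y(u)$ whose derivatives up to order six are $\tilde O(1)$. Moreover, $y(0)=(0,3\Delta/2)+\tilde O(\varepsilon)$. Put $\tilde\Phi(u)=\Phi(u,y(u))$.

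Permutation symmetry gives $\nabla_u\Phi(0,y)=0$ for all $y$. Since $\mathcal L_0$ is even, the third and fifth derivatives of $\Phi$ at $(0,y(0))$ are $\tilde O(\varepsilon)$. Thus $y(u)-y(0)$ has no linear term, and its quadratic coefficients are $\tilde O(\varepsilon)$.

By Taylor's formula at $y(u)$, the difference $\Phi(u,y(0))-\tilde\Phi(u)$ is a quadratic form in $y(u)-y(0)$ with smooth coefficients. Its Taylor coefficients in $u$ therefore vanish below degree four and are $\tilde O(\varepsilon)$ in degrees four and five.

By Lemma 2, the quartic term of $\mathcal L_0(u)$ is $\|u\|^4/(4n^2)$. Using that lemma also for the terms of degrees two and three, we obtain
$$\tilde\Phi(u)=\text{const}+\frac{\|u\|^4}{4n^2}-a_2\|u\|^2-a_3\sum_iu_i^3+\mathcal R(u).\tag{9}$$
Here $a_\ell=D^{(\ell)}(\mu)/\ell!$ is computed at $(0,y(0))$. The Taylor coefficients of $\mathcal R$ vanish below degree four and are $\tilde O(\varepsilon)$ in degrees four and five. Its sixth derivatives are $\tilde O(1)$.

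**Step 2. Both $a_2$ and $a_3$ are positive and $\tilde\Theta(\varepsilon)$.** We treat the three components in (4) separately, for $\ell=2,3$.

Since $\psi_1=(1-\psi_{n+1})/n$, the component at $0$ contributes $(-\mu)^\ell/n+\tilde O(\varepsilon^4)=\tilde O(\varepsilon^2)$, by (2) with margin $\Delta/2$. With the same margin, the component at $2\Delta$ contributes $\tilde O(\varepsilon^4)$.

The component at $\Delta$ contributes $\tilde O(\varepsilon)$, again by (2). For a lower bound, note that its integrand is nonnegative on $x\ge3$, while the region $x<3$ contributes $\tilde O(\varepsilon^2)$. On $[3\Delta/4-1/\Delta,\,3\Delta/4]$ we have $\psi_1\ge c/n$, $\phi_\Delta\ge c\varepsilon$ and $H_\ell(x-\mu)\ge1$. This proves the claim.

**Step 3. The stationary point.** Put $u=\varrho v$ with $\varrho^2=2n^2a_2$. By (9), up to an additive constant,
$$\frac{4n^2}{\varrho^4}\tilde\Phi(\varrho v)=G(v)+\tilde O(\varepsilon)\quad\text{in }C^2(\|v\|\le2),$$
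where
$$G(v)=(\|v\|^2-1)^2-\zeta\sum_iv_i^3,\qquad\zeta=\frac{4n^2a_3}{\varrho}=\tilde\Theta(\sqrt\varepsilon).$$

The unit vector $w=(-1,\dots,-1,m)/\sqrt{mn}$ spans the line in $\mathbf 1^\perp$ fixed by permutations of the first $m$ coordinates. By symmetry, a critical point of $G$ or $\tilde\Phi$ along this line is a critical point in all of $\mathbf 1^\perp$.

Along the line, $G$ has a critical point $\lambda w$ with $1\le\lambda\le1+\zeta$. Its Hessian there is the restriction to $\mathbf 1^\perp$ of
$$4(\lambda^2-1)I+8\lambda^2ww^\top-6\zeta\lambda\operatorname{diag}(w).$$
This form is at least $7$ on $w$. It is at least $6\zeta/\sqrt{mn}$ on unit vectors $\xi\perp\mathbf 1$ with $\xi_n=0$, and there are no cross terms.

The error term moves the critical point along the line by $\tilde O(\varepsilon)$, and changes the Hessian by $\tilde O(\varepsilon)$. So $\tilde\Phi$ has a critical point $(1+o(1))\varrho w$ whose Hessian has least eigenvalue $\tilde\Omega(\varepsilon^{3/2})$.

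This Hessian is the Schur complement of $\nabla_y^2\Phi\succeq I/2$ in $\nabla^2\Phi$. Hence $\nabla^2\mathcal L\succeq\tilde\Omega(\varepsilon^{3/2})I\succeq\varepsilon^2I$. The bounds on $h,h',z$ follow from $\varrho=\tilde\Theta(\sqrt\varepsilon)$. ∎

## B Deferred Proof of Proposition 2

Let group 1 be the core and group 2 the satellites, and write $\Phi=\Phi_0+\mathcal E$ as in Section 3.1. On the unit ball around $(0,y_0)$, Lemma 1 applies with margin $0.495\Lambda$. There the derivatives of $\Phi$ and $\Phi_0$ are at most $P$, while $\|\mathcal E\|_{C^8}$ and (3) are at most $e^{-0.12\Lambda^2}$.

**Step 1. The uncoupled problem.** We claim that at $(0,y_0)$,
$$\nabla_y\Phi_0=0,\qquad\nabla_y^2\Phi_0\succeq P^{-1}I,\qquad\nabla_U^2\nabla_y\Phi_0=0.\tag{10}$$

The satellite term is at its global minimum. Satellites are at least $0.8\Lambda$ apart, so splitting them off one at a time with Lemma 1 shows that its Hessian is at least $I/2$.

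For the core, let $\xi_i$ be the transverse coordinates of the centers. Let $\psi_i(x_0)$ be the association coefficients of their projections onto the axis. Up to a constant, the core term is the one-dimensional objective plus
$$-\int F_1^*\log\sum_i\psi_i(x_0)e^{\langle\xi_i,x'\rangle-\|\xi_i\|^2/2}.$$
This is even in $\xi$, and its quadratic term is $\frac12\int F_1^*\|\sum_i\psi_i\xi_i\|^2$.

For $\xi=U$, the sum equals $\sum_{i\le m}(\psi_i-\psi_1)u_i$. Its squared norm vanishes to second order in the axial displacements. Together with evenness, this gives the third claim in (10).

Proposition 1 handles the axial part of the first two claims. It remains to bound the quadratic term from below when the herd has a common transverse displacement. Each coordinate of $\sum_i\psi_i\xi_i$ then has the form
$$\frac{\phi}{F_1}\big(c_1e^{hx_0}+c_2e^{h'x_0}+c_3e^{zx_0}\big),$$
where the $c_j$ are the three displacements multiplied by factors of at least $e^{-C\Delta^2}$.

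For $x_0\in[0,1]$, the values at $x_0,x_0+1,x_0+2$ determine the $c_j$ through a Vandermonde matrix. Its nodes $e^h,e^{h'},e^z$ are at most $e^{2\Delta}$ and at least $\varepsilon/2$ apart, so its inverse has norm at most $e^{C\Delta^2}$. Integrating over $x_0\in[0,3]$ proves (10) when $C_0$ is large.

**Step 2. The coupled base point.** By (10), $\nabla_y^2\Phi\succeq I/(2P)$ within distance $3P^{-3}$ of $(0,y_0)$. In this ball, $\Phi(0,\cdot)$ has a unique critical point $y_*$. It depends continuously on $t$ and satisfies $\|y_*-y_0\|\le2Pe^{-0.12\Lambda^2}\le\gamma$. It also follows that $\|\nabla_U^2\nabla_y\Phi(0,y_*)\|\le\gamma$.

By uniqueness, $y_*$ is fixed by permutations of the herd. It is also fixed by signed permutations of $x'$, with the satellite centers relabeled accordingly. So the core centers stay on the axis, and the herd stays at one point, which we again call $h$.

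Next, $\nabla_U\nabla_y\Phi(0,y_*)=0$. Indeed, $\nabla_U\Phi(0,y)$ vanishes whenever $y$ is invariant under permutations of the herd. The remaining directions of $y$ are axial displacements within the herd. Along those, $\nabla_U\Phi(0,y)$ vanishes by the reflection $x'\mapsto-x'$. Therefore
$$\|\nabla_y\Phi(U,y_*)\|\le\gamma\|U\|^2+P\|U\|^3\le2\gamma\|U\|^2 .$$
Strong convexity in $y$ now gives
$$\Phi(U,y)\ge\Phi(U,y_*)+\frac{\|y-y_*\|^2}{8P}-8P\gamma^2\|U\|^4.\tag{11}$$

**Step 3. The satellites act separately.** We compute $\partial^\alpha D(h)$ at $(0,y_*)$, for transverse multi-indices with $1\le|\alpha|\le4$.

Keep the core fixed and move the satellite centers back to their true means. They move by at most $\gamma$, and $\|\nabla_{\beta_j}\psi_1\|=\psi_1\psi_j\|x-\beta_j\|$ for each of them. By (3) and (4), this changes $\partial^\alpha D(h)$ by at most $\gamma^2$.

After the move, $F_2=F_2^*$, and so
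$$\frac{F^*}F=\lambda+(1-\lambda)\frac{F_2}{F_1+F_2},\qquad\lambda=\frac{F_1^*}{F_1}.$$
The function $\lambda$ depends only on $x_0$, so the first term contributes nothing.

For a satellite $b$, let $\chi_b=\phi_b/(F_1+\phi_b)$. Then
$$0\le\sum_b\chi_b-\frac{F_2}{F_1+F_2}\le\sum_{b\ne b'}\chi_b\chi_{b'} .$$
The ratios $\phi_h/\phi$, $F_1/\phi$ and $F_1^*/\phi$ lie between $1/E$ and $E$, where $E(x)=e^{C\Delta(|x_0|+\Delta)}$. Using $\chi_b\le(\phi_b/F_1)^{1/4}$, we get
$$\phi_h|1-\lambda|\chi_b\chi_{b'}\le E^{4}\exp\Big(\frac{\|b+b'\|^2}{32}-\frac{\|b\|^2+\|b'\|^2}8\Big)\phi_{(b+b')/4}.$$
The cosine of the angle between two satellites is at most $16/25$, so the exponent is at most $-0.147\Lambda^2$. Hence
$$\partial^\alpha D(h)=\sum_b\int H_\alpha(x')\,\phi_h(1-\lambda)\chi_b+O(e^{-\Lambda^2/7}).\tag{12}$$

Each $\chi_b$ depends on $x_0$ and on a single transverse coordinate. Its term in (12) vanishes unless $\alpha$ is supported on that coordinate. In particular,
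$$\partial_1^2\partial_2^2D(h)=O(e^{-\Lambda^2/7}).\tag{13}$$

**Step 4. Choosing $t$.** For $\partial_1^2D$ and $\partial_1^4D$, the integrals in (12) reduce to the plane $(x_0,x_1)$. By symmetry, the sum is twice the contribution of
$$b^-=t\Lambda(-0.8,\,0.6)\quad\text{and}\quad b^+=\Lambda(0.6,\,0.8).$$
From $\chi_b\le(\phi_b/F_1)^{1/2}$ we get
$$\phi_h|1-\lambda|\chi_b\le E^4e^{-\|b\|^2/8}\phi_{b/2}.\tag{14}$$
Let $\mathcal D^\pm$ be the disc of radius $\Lambda/100$ around $b^\pm/2$. By (14), the region outside this disc contributes at most $e^{-\|b^\pm\|^2/8-c\Lambda^2}$. Inside the discs the integrands have fixed signs.

- On $\mathcal D^-$ we have $F_1^*\le3\phi$ and $F_1\ge m\phi/2$, so $\lambda\le1/2$. Also $0\le H_4(x_1)\le0.11\Lambda^2H_2(x_1)$.
- On $\mathcal D^+$ we have $x_0\ge0.29\Lambda$. The true component at $2\Delta$ exceeds each fitted core component by a factor of at least $e^{\Delta^2}$, so $\lambda\ge2$. Also $H_4(x_1)\ge0.15\Lambda^2H_2(x_1)\ge0$.

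Define
$$A^\pm=\int_{\mathcal D^\pm}H_2(x_1)\,\phi_h|1-\lambda|\chi_{b^\pm}.$$
Then $A^\pm=\exp(-\|b^\pm\|^2/8+O(\Lambda\Delta))$. The upper bound follows from (14). For the lower bound, integrate over the unit disc around $b^\pm/2$, where $\chi_{b^\pm}\ge e^{-C\Lambda\Delta}$ and $|1-\lambda|\ge1/2$.

With $\omega=e^{-c\Lambda^2}(A^-+A^+)$, we have shown that
$$\partial_1^2D(h)=2(A^--A^+)+O(\omega),\qquad\partial_1^4D(h)\le2\Lambda^2(0.11A^--0.15A^+)+O(\omega).$$

At $t=0.999$ we have $A^-\ge10A^+$, so $\partial_1^2D(h)\ge A^+>\tau$. At $t=1.001$ we have $A^+\ge10A^-$, so $\partial_1^2D(h)<0$. Choose $t$ in between with $\partial_1^2D(h)=\tau$.

For this $t$ we have $A^-\le1.1A^+$. The number $a=-\partial_1^4D(h)/24$ therefore satisfies $A^+\le a\le\Lambda^2A^+$. In particular,
$$a=e^{-\Lambda^2/8+O(\Lambda\Delta)}\in[e^{-\Lambda^2/7},\gamma].$$

**Step 5. Conclusion.** Apply Lemma 2 at $(0,y_*)$. Both $D$ and $Q$ are invariant under signed permutations of $x'$. So the quadratic term is $-\frac\tau2\|U\|^2$ and the cubic term vanishes. By (13), the quartic term is
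$$Q(UU^\top)+a\|U\|_4^4+O(e^{-\Lambda^2/7}\|U\|^4).$$
The Taylor remainder is at most $P\|U\|^5$. With the value of $a$, this proves (5), and (11) gives (6).

The upper bound on $Q$ is immediate. For the lower bound, use
$$F^*\psi_1^2\ge F_1^*(\phi_h/F_1)^2-2F_1^*\min\{1,F_2/F_1\}.$$
The ratio $\phi_h/F_1$ depends only on $x_0$, and is at least $c/m$ for $|x_0|\le1$. For a standard Gaussian $x'$, we have $\mathbb E\langle M,x'x'^\top-I\rangle^2=2\|M\|^2$. Together with (3), this gives $Q(M)\ge(cm^{-2}-\gamma)\|M\|^2\ge P^{-1}\|M\|^2$. ∎

## C Deferred Proof of Proposition 3

Let $\delta=r/m$, and note that $\delta\ge1/m$. Fix a smooth function $g:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,-1/5]$ and $0$ on $[1/5,\infty)$. For a sign matrix $T$ and a small universal constant $\kappa>0$, put
$$W_T(X)=W(X)+\kappa\sum_{j,i}g(T_{ji}X_{ji}).$$
On $\mathcal M$ we have $W(X)=\|X\|_4^4-mr$.

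### C.1 Helper Lemmas

**Lemma 3 (Small entries are unstable).** *Suppose $X\in\mathcal M$ has $W(X)\le mr$ and an entry with $|X_{ji}|\le1/4$. Then $W_T(X)\ge\min_{\mathcal M}W_T+m^{-C}$ for every $T$.*

**Proof.** Let $x\in\mathbb R^m$ be row $j$ of $X$, let $u\in\mathbb R^r$ be column $i$, and let $\xi=X_{ji}$. Put
$$v=e_i-\mathbf 1/m,\qquad A=(xv^\top-vx^\top)/m .$$
The matrix $A$ is antisymmetric and $A\mathbf 1=0$, so the curve $Xe^{sA}$ stays in $\mathcal M$.

We have $Xx=me_j$, $Xv=u$ and $\langle x,v\rangle=\xi$. The derivatives of the curve at $s=0$ are therefore
$$\dot X=e_jv^\top-\frac{ux^\top}m,\qquad
\ddot X=-\frac{1-1/m}{m}e_jx^\top-\frac{ue_i^\top}m+\frac{\xi\, e_jv^\top}m+\frac{u(\mathbf 1+\xi x)^\top}{m^2}.$$
Along the curve,
$$\ddot W=12\|X\circ\dot X\|^2+4\langle X^{\circ3},\ddot X\rangle .$$

Let $\alpha=(\|x\|_4^4+\|u\|_4^4)/m$. Then $\alpha\ge1$, because $\|x\|^2=m$. By hypothesis, $\|X\|_4^4\le2\delta m^2$. Hölder's inequality gives
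$$\|X\circ\dot X\|\le\tfrac14+m^{-1/2}+\tfrac1m\|X\|_4\|u\|_4\|x\|_4\le\big(\tfrac14+3\delta^{1/4}\big)\sqrt\alpha .$$

In $\langle X^{\circ3},\ddot X\rangle$, the first two terms of $\ddot X$ contribute at most $-(1-1/m)\alpha$. The third contributes at most $\alpha/m$. The fourth contributes at most
$$m^{-2}\|X\|_4^3\,\|u\|_4\,\|\mathbf 1+\xi x\|_4\le2(2\delta)^{3/4}\sqrt\alpha .$$
For small $\delta$ it follows that $\ddot W\le\alpha-3\alpha\le-2$.

Since $\|u\|^2\le m$, we have $\|\dot X\|\le2$ and $\|\ddot X\|_1\le5$. So the penalty has second derivative at most $C\kappa\le1$, and $\ddot W_T\le-1$.

The fourth derivative of $W_T(Xe^{sA})$ is at most $m^{C_1}$ for a universal $C_1$. Averaging the values at $s=\pm m^{-C_1}$ shows that one of them is at most $W_T(X)-m^{-2C_1}/4$. ∎

**Lemma 4 (A point of low energy).** *For at least half of all sign matrices $T$, we have $\min_{\mathcal M}W_T\le Cr^2$.*

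**Proof.** Choose $T$ uniformly at random, with rows $T_1,\dots,T_r$. Let $\Pi_j$ be the orthogonal projection onto the span of $\mathbf 1,T_1,\dots,T_{j-1}$, and put $w_j=\Pi_jT_j$.

The projection has rank at most $r$ and is independent of $T_j$. Conditionally on it,
$$\mathbb E\|w_j\|^2\le r,\qquad\operatorname{Var}\|w_j\|^2\le2r,\qquad\mathbb E\|w_j\|_4^4\le3\sum_l(\Pi_j)_{ll}^2\le3r .$$
By Chebyshev's inequality, $\|w_j\|^2\le m/2$ for all $j$, except with probability $32\delta^2\le1/4$. By Markov's inequality, $\sum_j(\|w_j\|^2+\|w_j\|_4^4)\le16r^2$, except with probability $1/4$.

When both events hold, define the rows
$$X_j=c_j(T_j-w_j),\qquad c_j=(1-\|w_j\|^2/m)^{-1/2}\in\big[1,\ 1+\|w_j\|^2/m\big].$$
This is the Gram–Schmidt process, so $X\in\mathcal M$. From $X_j-T_j=(c_j-1)T_j-c_jw_j$ we obtain
$$W_T(X)\le C\big(\|X-T\|^2+\|X-T\|_4^4\big)\le Cr^2 .\qquad∎$$

### C.2 Completing the Proof of Proposition 3

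Take $T$ as in Lemma 4, and let $X$ minimize $W_T$ on $\mathcal M$. Then $W(X)\le Cr^2\le mr/2$. By Lemma 3, every entry of $X$ exceeds $1/4$ in absolute value. Let $S$ be the sign matrix of $X$, and set $X_S=X$. This gives the first property.

Let $Y$ be as in the second property. Both $X$ and $Y$ have penalty $\kappa\,d_H(S,T)$, where $d_H$ is the Hamming distance. If $W(Y)>mr$, the property is immediate. Otherwise Lemma 3 applies to $Y$ and gives $W(Y)\ge W(X)+m^{-C}$.

Finally, $d_H(S,T)\le Cr^2/\kappa=(C\delta/\kappa)\,mr$. For small $\delta$, each $S$ therefore arises from at most $2^{0.05mr}$ matrices $T$. At least $2^{mr-1}$ matrices $T$ are available, so at least $2^{0.9mr}$ distinct matrices $S$ occur. ∎
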